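\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cw}{cw}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\dfc}{def}

\title{Compositional Structure in Softmax Embeddings\\ from Low Dimension Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a bound on embedding dimension forces compositional structure, with no independence assumption on the data. Suppose that a distribution on binary variables has an exact $d$-dimensional softmax model for every split of the variables into inputs and outputs. Then the embeddings of all these models are affine images of a single representation, in which the vector of a whole is a commutative product of the vectors of its parts. Its dimension is quasi-polynomial in $d$ and independent of the number of variables. The converse holds with no loss in dimension. In algebraic terms, read-once oblivious branching programs that compute a multilinear polynomial in every order can be simulated by a commutative one of quasi-polynomial width.
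\end{abstract}

\section{Introduction}

Learned embeddings often behave as if the vector of a composite object had been computed from the vectors of its constituents~\cite{mikolov,meanings}. An older line of work builds this property in by hand, using a fixed operation such as a sum, a coordinatewise product or a convolution~\cite{smolensky,plate,mitchell}. Modern encoders are under no such constraint, so the appearance of composition needs an explanation.

Trager et al.~\cite{trager} give an exact explanation for softmax models. They expand the input and output embeddings into \emph{interaction components}, and show that conditional independence is equivalent to orthogonality between certain components. The structure of the embeddings is thus inherited from structure assumed in the data. If no independence relation holds, their criterion imposes no condition, and the exponentially many higher-order components remain unrelated to one another.

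Here we identify a second source of structure, namely the dimension of the embeddings. Consider the task of predicting any subset of the variables from the remaining ones. We allow a different pair of unconstrained encoders for each subset, and ask only that they be $d$-dimensional. We prove that there is then one vector for each value of each variable, and one commutative and associative bilinear product, from which \emph{all} of these embeddings are obtained by affine maps. The statement is exact. The product acts on a space of dimension $\exp(O(\log^{12} d))$, however many variables there are.

Up to a quasi-polynomial change of dimension, compositionality is therefore necessary and sufficient for low-dimensional prediction across all splits. The additive structure of word analogies is the case in which products of first-order components vanish. Our proof is for binary variables.

\section{Related work}

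Theoretical accounts of linear structure usually start from a hypothesis about concepts. This may be independence or separability~\cite{meanings,park,jiang}, conditional independence~\cite{trager}, or stable transfer of linear readouts to unseen combinations~\cite{uselis}. Identifiability results show that two softmax models of the \emph{same} conditional distribution are linearly related~\cite{roeder}. We relate models of different conditionals of one joint distribution.

The rank constraint imposed by a softmax layer is known as the softmax bottleneck~\cite{yang}. Golowich, Liu and Shetty~\cite{golowich} find that logit matrices of language models, indexed by histories and futures, have low approximate rank. They show that exact low rank corresponds to an input-switched linear recurrence. This gives a noncommutative composition rule tied to one ordering of the variables. The tensor semantics of~\cite{coecke} is similarly tied to a parse.

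In algebraic complexity, such recurrences are called read-once oblivious algebraic branching programs (ROABPs), and their width is determined by the ranks along the chosen order~\cite{nisan}. If the matrices of an ROABP commute, it works in every order. The difficulty lies in the converse, since programs for different orders need not resemble each other. These classes are studied by Ramya and Tengse~\cite{ramya} and by Bhargava and Tengse~\cite{bhargava}. The latter bound commutative width by a polynomial in the dimension of the space of partial derivatives, which can be exponential even when all ranks equal one. Flat extension arguments, in the style of~\cite{curto,draisma}, give a bound exponential in the ranks (Lemma~\ref{lem:flat}). We do not know of an earlier subexponential simulation.

The proof borrows several ideas from commutative algebra. Lemma~\ref{lem:block} uses a truncation related to the bound of Bernardi and Ranestad on cactus rank~\cite{bernardi}. Lemma~\ref{lem:one} adapts the commutation criterion for border bases~\cite{mourrain}. Lemma~\ref{lem:nil} combines the Eakin--Sathaye theorem~\cite{eakin,caviglia} with the resolution of the diagonal~\cite{beilinson}, in the manner of homological proofs of the Brian\c{c}on--Skoda theorem~\cite{lipman}.

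\section{Preliminaries}

Let $P$ be a strictly positive distribution on $\Z=\{0,1\}^k$. A \emph{split} is a subset $S\subset[k]$, which designates the input $x=z_S$ and the output $y=z_{[k]\setminus S}$. A \emph{softmax model} for this split is a pair of embeddings $\vu,\vv$ into an inner product space $V$ such that
\begin{equation}\label{eq:softmax}
P(y\mid x)=\frac{\exp\langle \vu(x),\vv(y)\rangle}{\sum_{y'}\exp\langle \vu(x),\vv(y')\rangle}\qquad\text{for all }x,y.
\end{equation}
The embeddings are arbitrary functions. We write $d(P)$ for the least $d$ such that every split has a softmax model with $\dim V\le d$.

Some directions of $V$ may have no effect on~\eqref{eq:softmax}. We denote by $\bar\vu$ the orthogonal projection of $\vu$ onto the span of the differences $\vv(y)-\vv(y')$, and by $\bar\vv$ the projection of $\vv$ onto the span of the vectors $\vu(x)$. We call these the \emph{effective} embeddings. They equal $\vu$ and $\vv$ when both spans are $V$.

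For $f:\Z\to\RR$, let $\rk_S f$ be the rank of the matrix $(f(x,y))_{x,y}$. Equation~\eqref{eq:softmax} says that $\log P(x,y)-\langle\vu(x),\vv(y)\rangle$ depends only on $x$. Hence
\begin{equation}\label{eq:rank}
d(P)\le \max_S \rk_S(\log P)\le d(P)+1.
\end{equation}

\section{Compositional embeddings}

By an \emph{algebra} we mean a vector space $\A$ with a bilinear product that is commutative, associative and has a unit. A \emph{compositional embedding} assigns a vector $\phi_i(z_i)\in\A$ to each value of each variable, and represents every partial assignment by
\begin{equation}\label{eq:comp}
\vw(z_S)=\prod_{i\in S}\phi_i(z_i).
\end{equation}
Thus $\vw(z_S,z_T)=\vw(z_S)\,\vw(z_T)$ whenever $S$ and $T$ are disjoint. We say that $\vw$ \emph{represents} $P$ if $\log P(z)=\lambda(\vw(z))$ on $\Z$ for a linear functional $\lambda$. We write $c(P)$ for the least dimension of a real algebra in which this is possible.

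Recall that every embedding of $\Z$ has a unique interaction decomposition $\vw=\sum_{I\subset[k]}\vw_I$, where $\vw_I$ depends only on $z_I$ and has mean zero in each of these variables~\cite{darroch,trager}. For a compositional embedding the components are tied together.

\begin{proposition}\label{prop:components}
Let $\bar\phi_i=(\phi_i(0)+\phi_i(1))/2$. The interaction components of~\eqref{eq:comp} are
\[
\vw_I(z)=\prod_{i\in I}\big(\phi_i(z_i)-\bar\phi_i\big)\prod_{i\notin I}\bar\phi_i .
\]
Moreover, $P$ is represented in dimension $(k+1)\,c(P)$ by a compositional embedding with
\[
\vw_\varnothing=1,\qquad \vw_I=\prod_{i\in I}\vw_{\{i\}}\quad\text{for all }I\subset [k].
\]
\end{proposition}

In this normal form, the first-order components generate all the others. If their pairwise products vanish, we recover the decomposable embeddings of~\cite{meanings,trager}.

\section{Main results}

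A compositional embedding supplies a softmax model for every split at once, since $\log P(x,y)=\lambda(\vw(x)\vw(y))$ is bilinear in $\vw(x)$ and $\vw(y)$. Our main result is a converse.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $k$ and every strictly positive distribution $P$ on $\{0,1\}^k$,
\[
d(P)\;\le\; c(P)\;\le\; \exp\!\big(C\log^{12}(d(P)+2)\big).
\]
\end{theorem}

The theorem also constrains models that were not designed to be compositional.

\begin{proposition}\label{prop:all}
Let $\vw$ represent $P$. For every split and every softmax model $(\vu,\vv)$ of that split, there are linear maps $T,T':\A\to V$ and a vector $\vv_0$ such that
\[
\bar\vu(x)=T\prod_{i\in S}\phi_i(x_i),\qquad \bar\vv(y)=\vv_0+T'\prod_{i\notin S}\phi_i(y_i).
\]
\end{proposition}

Only the readouts depend on the split and on the model. The algebra and the $2k$ vectors $\phi_i(z_i)$ are shared by all of them. It is also enough to assume that most splits can be modeled.

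\begin{proposition}\label{prop:most}
If more than half of the $2^k$ splits have a softmax model of dimension at most $d$, then $c(P)\le\exp(C'\log^{12}(d+2))$ for an absolute constant $C'$.
\end{proposition}

Theorem~\ref{thm:main} follows from a statement about tensors. Let $U_1,\dots,U_k$ be two-dimensional vector spaces over a field $\FF$, and put $U_S=\bigotimes_{i\in S}U_i$. A \emph{tensor} on $[k]$ is a linear map $f:U_{[k]}\to\FF$, and $\rk_Sf$ is its rank as a bilinear form on $U_S\times U_{[k]\setminus S}$. Its \emph{commutative width} $\cw(f)$ is the least dimension of an algebra $\A$ admitting linear maps $\phi_i:U_i\to\A$ and $\lambda:\A\to\FF$ with
\[
f(u_1\otimes\dots\otimes u_k)=\lambda\big(\phi_1(u_1)\cdots\phi_k(u_k)\big).
\]

\begin{theorem}\label{thm:tensor}
Let $\FF$ be infinite and $d\ge1$. If $\rk_Sf\le d$ for all $S\subset[k]$, then $\cw(f)\le\exp(C\log^{12}(2d))$ for an absolute constant $C$.
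\end{theorem}

The obstacle to proving this is that $f$ uses each variable once, whereas an algebra must also give a meaning to repeated uses. For a block $B$ of variables, the natural attempt is to impose all linear relations that $f$ satisfies on $B$. These relations may have algebraic consequences that $f$ does not satisfy. Let $N_B$ be the space of all such consequences.

The proof, in Appendix~\ref{app:tensor}, has four steps. First, any tensor on $B$ that vanishes on $N_B$ has small width. Second, if the variables of $B$ could be repeated $O(\log^2d)$ times without much growth in dimension, the elements of $N_B$ would be nilpotent. Third, for a suitable large block such repetition is possible up to errors of small rank, so that contracting with any element of $N_B$ lowers the average rank of the tensor. Finally, this decrease can occur for only a few blocks. The other blocks can be split off, which halves the number of variables.

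\section{Examples and discussion}

\begin{example}[Pairwise models]
Let $\log P(z)=c+\sum_ih_iz_i+\sum_{i<j}J_{ij}z_iz_j$, with $J$ symmetric and zero on the diagonal. Take the algebra with basis $1,e_1,\dots,e_k,\omega$, where $e_ie_j=J_{ij}\omega$ and $e_i\omega=\omega^2=0$. With $\phi_i(z_i)=1+z_ie_i$ we get
\[
\vw(z)=1+\sum_i z_ie_i+\Big(\sum_{i<j}J_{ij}z_iz_j\Big)\omega ,
\]
which represents $P$. Apart from one coordinate, composition is vector addition. Two variables are conditionally independent given the rest exactly when $e_ie_j=0$.
\end{example}

\begin{example}[Addition is not enough]
Let $\log P(z)=c+\cos(\sum_i\theta_iz_i)$, so that $d(P)\le2$. This is represented in $\RR\times\mathbb C$ by $\phi_i(z_i)=(1,e^{\sqrt{-1}\,\theta_iz_i})$. Composition multiplies phases, as in holographic representations~\cite{plate}. If all $\theta_i=\pi$, then for every nontrivial split $\bar\vu$ consists of a single interaction component of the highest order. Low dimension therefore cannot force interactions to vanish, and a product is needed in Theorem~\ref{thm:main}.
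\end{example}

\begin{example}[One ordering is not enough]
Let $k$ be even and $\log P(z)=c+\prod_{j\le k/2}\mathbf 1[z_{2j-1}=z_{2j}]$. Every split into a prefix and a suffix has a two-dimensional model. The split into odd and even positions has rank at least $2^{k/2}-1$, so $c(P)\ge 2^{k/2}-1$. Left-to-right prediction alone does not force commutative structure.
\end{example}

\begin{example}[Branching programs]
By~\cite{nisan}, a multilinear polynomial has ROABPs of width $d$ in every order exactly when its coefficient tensor has all ranks at most $d$. Theorem~\ref{thm:tensor} writes such a polynomial as $\alpha^\top\prod_i(A_i+z_iB_i)\,\beta$, where the matrices $A_i,B_i$ are multiplications in $\A$ and hence all commute. So, over infinite fields, any-order and commutative ROABPs of quasi-polynomial width compute the same multilinear polynomials. Since rank bounds are closed conditions, the same conclusion holds for limits of such polynomials.
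\end{example}

\section{Conclusions}

We have shown that a distribution on binary variables has low-dimensional softmax models for all splits if and only if it has a low-dimensional compositional embedding, up to a quasi-polynomial loss. All exact models are then affine readouts of that embedding.

The result has several limitations. The exponent $12$ makes it an asymptotic statement, and we do not know whether a polynomial bound holds. Variables with more than two values can be encoded in bits, but the hypothesis must then include splits that separate those bits. Our argument does not cover larger alphabets directly, because the operators attached to one variable need not commute. We also assume exact fit, as in~\cite{trager}. An approximate version would need care in the choice of metric, since a small KL divergence does not control embeddings in general~\cite{nielsen}. Finally, the theorem describes the functions that the encoders compute. It does not assert that a given network carries out the product in its hidden layers.

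\begin{thebibliography}{99}\small
\bibitem{beilinson} A. Beilinson. Coherent sheaves on $\mathbb P^n$ and problems of linear algebra. \emph{Funct. Anal. Appl.} 12, 1978.
\bibitem{bernardi} A. Bernardi and K. Ranestad. On the cactus rank of cubic forms. \emph{J. Symbolic Comput.} 50, 2013.
\bibitem{bhargava} V. Bhargava and A. Tengse. Explicit commutative ROABPs from partial derivatives. \emph{FSTTCS}, 2024.
\bibitem{caviglia} G. Caviglia. A theorem of Eakin and Sathaye and Green's hyperplane restriction theorem. In \emph{Commutative Algebra}, Lect. Notes Pure Appl. Math. 244, 2006.
\bibitem{coecke} B. Coecke, M. Sadrzadeh and S. Clark. Mathematical foundations for a compositional distributional model of meaning. arXiv:1003.4394, 2010.
\bibitem{curto} R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119, 1996.
\bibitem{darroch} J. Darroch and T. Speed. Additive and multiplicative models and interactions. \emph{Ann. Statist.} 11, 1983.
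\bibitem{draisma} J. Draisma and J. Kuttler. Bounded-rank tensors are defined in bounded degree. \emph{Duke Math. J.} 163, 2014.
\bibitem{eakin} P. Eakin and A. Sathaye. Prestable ideals. \emph{J. Algebra} 41, 1976.
\bibitem{golowich} N. Golowich, A. Liu and A. Shetty. Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966, 2025.
\bibitem{jiang} Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam and V. Veitch. On the origins of linear representations in large language models. arXiv:2403.03867, 2024.
\bibitem{lipman} J. Lipman and B. Teissier. Pseudo-rational local rings and a theorem of Brian\c{c}on--Skoda about integral closures of ideals. \emph{Michigan Math. J.} 28, 1981.
\bibitem{mikolov} T. Mikolov, I. Sutskever, K. Chen, G. Corrado and J. Dean. Distributed representations of words and phrases and their compositionality. \emph{NeurIPS}, 2013.
\bibitem{mitchell} J. Mitchell and M. Lapata. Vector-based models of semantic composition. \emph{ACL}, 2008.
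\bibitem{mourrain} B. Mourrain. A new criterion for normal form algorithms. \emph{AAECC}, 1999.
\bibitem{nielsen} B. Nielsen, E. Marconato, A. Dittadi and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. arXiv:2506.03784, 2025.
\bibitem{nisan} N. Nisan. Lower bounds for non-commutative computation. \emph{STOC}, 1991.
\bibitem{park} K. Park, Y. J. Choe and V. Veitch. The linear representation hypothesis and the geometry of large language models. arXiv:2311.03658, 2023.
\bibitem{plate} T. Plate. Holographic reduced representations. \emph{IEEE Trans. Neural Netw.} 6, 1995.
\bibitem{ramya} C. Ramya and A. Tengse. On finer separations between subclasses of read-once oblivious ABPs. \emph{STACS}, 2022.
\bibitem{roeder} G. Roeder, L. Metz and D. Kingma. On linear identifiability of learned representations. \emph{ICML}, 2021.
\bibitem{smolensky} P. Smolensky. Tensor product variable binding and the representation of symbolic structures in connectionist systems. \emph{Artificial Intelligence} 46, 1990.
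\bibitem{song} Z. Song, L. Chen, Y. Sun and M. Hu. A complete picture of the four-party linear inequalities in terms of the 0-entropy. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{trager} M. Trager, A. Achille, P. Perera, L. Zancato and S. Soatto. Compositional structures in neural embeddings and interaction decompositions. arXiv:2407.08934, 2024.
\bibitem{meanings} M. Trager, P. Perera, L. Zancato, A. Achille, P. Bhatia and S. Soatto. Linear spaces of meanings: compositional structures in vision-language models. arXiv:2302.14383, 2023.
\bibitem{uselis} A. Uselis, A. Dittadi and S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264, 2026.
\bibitem{yang} Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. \emph{ICLR}, 2018.
\end{thebibliography}

\newpage
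\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:components}]
Expand $\prod_i(\bar\phi_i+(\phi_i(z_i)-\bar\phi_i))$. The term indexed by $I$ depends only on $z_I$ and has mean zero in each of these variables, so it is $\vw_I$. For the second claim, work in $\A[s]/(s^{k+1})$, where $1+s\bar\phi_i$ is invertible. Put $\phi_i'=(1+s\phi_i)/(1+s\bar\phi_i)$, which has mean $1$. Define $\lambda'(a)$ by applying $\lambda$ to the coefficient of $s^k$ in $a\prod_i(1+s\bar\phi_i)$. Then $\lambda'(\prod_i\phi_i'(z_i))=\lambda(\prod_i\phi_i(z_i))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A representation in $\A$ gives $\rk_S\log P\le\dim\A$ for all $S$, so $d(P)\le c(P)$ by~\eqref{eq:rank}. For the other bound, view $\log P$ as a tensor, with a basis of $U_i=\RR^2$ indexed by the values of $z_i$. Its ranks are at most $d(P)+1$, and Theorem~\ref{thm:tensor} applies.
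\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Fix an output $y_0$. For all $x,y$,
\[
\langle\vu(x),\vv(y)-\vv(y_0)\rangle=\log\frac{P(x,y)}{P(x,y_0)}=\lambda\big(\vw(x)(\vw(y)-\vw(y_0))\big).
\]
Hence every linear relation among the $\vw(x)$ also holds among the $\bar\vu(x)$, which gives $T$. Likewise, every linear relation among the $\vw(y)-\vw(y_0)$ holds among the $\bar\vv(y)-\bar\vv(y_0)$, which gives $T'$ and $\vv_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:most}]
Song et al.~\cite{song} prove that a complex tensor with four groups of indices $A,B,C,D$ satisfies $\rk_{B\cup C}\le\rk_{A\cup B}\cdot\rk_{A\cup C}$. Equivalently, $\rk_{S'\triangle S''}\le\rk_{S'}\cdot\rk_{S''}$. A family containing more than half of all subsets meets each of its translates under $\triangle$. So every $S$ equals $S'\triangle S''$ for two splits that have $d$-dimensional models. Thus $\rk_S\log P\le(d+1)^2$ for all $S$, and Theorem~\ref{thm:tensor} applies.
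\end{proof}

\section{Proof of Theorem~\ref{thm:tensor}}\label{app:tensor}

We refer to the indices $i\in[k]$ as \emph{sites}. Given vectors $t_i\in U_i$, we write $t_S=\bigotimes_{i\in S}t_i$. For $p\in U_S$, the \emph{contraction} $pf=f(p\otimes\cdot)$ is a tensor on the remaining sites. If all ranks of $f$ are at most $d$, the same is true of its contractions.

Direct products of algebras give $\cw(f+g)\le\cw(f)+\cw(g)$. Tensor products give $\cw(f\otimes g)\le\cw(f)\cw(g)$ for tensors on disjoint sets of sites. In particular $\cw(f)\le2^k$.

Fix $f$ with all ranks at most $d$, and put
\[
L=\lceil\log_2(4d)\rceil\ge2,\qquad n=4L^2 .
\]
For $B\subset[k]$, the space of relations $K_B=\{p\in U_B: pf=0\}$ has codimension at most $d$. Let
\[
R_B=\bigoplus_{j\ge0}\ \bigotimes_{i\in B}\mathrm{Sym}^jU_i
\]
be the Segre ring. It is generated by its degree-one part $U_B$, subject to quadratic relations. Define the subspace
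\[
N_B=\{p\in U_B:\ p\cdot(R_B)_j\subset K_BR_B\text{ for some }j\}\ \supset\ K_B .
\]

\subsection{Tensors that vanish on $N_B$}

\begin{lemma}\label{lem:block}
If $|B|=b\ge1$ and a tensor $g$ on $B$ vanishes on $N_B$, then $\cw(g)\le(b+1)(b^2+1)^{\log_2d}$.
\end{lemma}

\begin{proof}
We may assume $g\ne0$. Let $Q$ be the quotient of $R_B/K_BR_B$ by the ideal of elements annihilated by a power of $U_B$. Then $Q_1=U_B/N_B$, and none of the finitely many associated primes of $Q$ contains $Q_1$. Product vectors span $U_B$ and $\FF$ is infinite, so some product vector $t_B$ avoids all these primes. It is a nonzerodivisor, and therefore $Q_1$ injects into $Q'=Q/(t_B-1)$.

Complete each $t_i$ to a basis $t_i,a_i$. Setting all $t_i=1$ identifies $R_B/(t_B-1)$ with $\FF[a_i:i\in B]$, and $U_B$ with the multilinear polynomials. So $Q'$ is a quotient of this polynomial ring by an ideal containing $K_B$. Let $Q'_{\le j}$ be the image of the polynomials of degree at most $j$.

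If $S\subset B$ and $2^{|S|}>d$, then $K_S\neq0$ and $K_S\otimes t_{B\setminus S}\subset K_B$. So the ideal contains a nonzero multilinear polynomial in the variables of $S$. Its leading monomial, for a graded monomial order, divides $\prod_{i\in S}a_i$. Hence $Q'_{\le b}$ is spanned by monomials of degree at most $b$ that involve at most $\log_2d$ variables. There are at most $(b^2+1)^{\log_2d}$ of these.

Take the subalgebra $\A=\bigoplus_{j\le b}Q'_{\le j}\,s^j$ of $Q'[s]/(s^{b+1})$, with $\phi_i(t_i)=s$ and $\phi_i(a_i)=a_is$. Extend $g$ linearly from $Q_1$ to $Q'_{\le b}$, and let $\lambda$ apply this extension to the coefficient of $s^b$.
\end{proof}

\subsection{A nilpotence bound}

We call a graded commutative ring $A$ \emph{$L$-presented} if it is generated over $A_0$ by finitely many elements of degree one, subject to homogeneous relations of degree at most $L$.

\begin{lemma}\label{lem:one}
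Let $A$ be $L$-presented, and let $\ell\in A_1$ satisfy $A_L=\ell A_{L-1}$. If $p\in A_1$ is annihilated by a power of $\ell$, then $p\,\ell^{3L-3}=0$.
\end{lemma}

\begin{proof}
Put $G=A_{L-1}$, so that $A_{L-1+s}=\ell^sG$ for all $s\ge0$. Define the $A_0$-modules
\[
T_s=\{g\in G:\ell^sg=0\},\qquad Z=\{g\in G:\ell^{L-1}g\in A_{L-1}T_L\},
\]
where $A_{L-1}T_L$ is the span of the products. Then $T_L\subset Z\subset T_{2L-1}$.

For $y\in A_1$ and $g\in G$ there is $g'\in G$, unique modulo $T_1$, with $\ell g'=yg$. We claim that $g\in Z$ implies $g'\in Z$. Indeed,
\[
\ell^Lg'=y\ell^{L-1}g\in A_LT_L=\ell A_{L-1}T_L .
\]
Every element of $A_{L-1}T_L$ has the form $\ell^{L-1}g''$ with $g''\in G$, and then $g''\in Z$ by definition. So $\ell^Lg'=\ell^Lg''$ for some $g''\in Z$, and $g'-g''\in T_L\subset Z$.

Thus $g\mapsto g'$ defines an operator $\hat y$ on $G/Z$. It is $A_0$-linear in $y$, and $\hat\ell=1$. The element $\hat y_1\cdots\hat y_sg$ is represented by some $g'$ with $\ell^sg'=y_1\cdots y_sg$. For $s\le L$, this equation determines $g'$ modulo $Z$. Hence the operators commute and satisfy the defining relations of $A$, so they give an action of $A$ on $G/Z$.

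Since $\hat\ell=1$ and a power of $\ell$ annihilates $p$, we have $\hat p=0$. Taking $g=\ell^{L-1}$ gives $p\ell^{L-2}\in Z\subset T_{2L-1}$.
\end{proof}

We use the Eakin--Sathaye theorem~\cite{eakin} in its graded form~\cite{caviglia}. Let $A$ be a graded commutative ring, finitely generated in degree one over an infinite field $A_0$. If $\dim A_j<\binom{j+r}{r}$, then there are $\ell_1,\dots,\ell_r\in A_1$ with $A_j=\sum_h\ell_hA_{j-1}$.

\begin{lemma}\label{lem:nil}
Let $A$ be $L$-presented, with $A_0=\FF$ and $\dim A_L<2^L$. If $p\in A_1$ satisfies $pA_j=0$ for some $j$, then $p^{n}=0$.
\end{lemma}

\begin{proof}
Since $2^L\le\binom{2L}{L}$, there are $\ell_1,\dots,\ell_L\in A_1$ with $A_L=\sum_h\ell_hA_{L-1}$. Consider the Koszul complex
\[
\K=\FF[\xi_1,\dots,\xi_L]\otimes A\otimes\Lambda(e_1,\dots,e_L),\qquad \partial e_h=\xi_h-\ell_h ,
\]
where $\partial$ is a derivation that is linear over $\FF[\xi]\otimes A$. Give degree one to $\xi_h$, $e_h$ and $A_1$, so that $\partial$ preserves degree. Let $\K^{(j)}$ be the $\FF[\xi]$-submodule generated by the elements of $A\otimes\Lambda$ of degree at most $j$. It is a subcomplex consisting of free $\FF[\xi]$-modules, and $\K^{(j)}\K^{(j')}\subset\K^{(j+j')}$.

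\emph{Local step.} Fix $h$, and put $\mathcal O=\FF[\xi][\xi_h^{-1}]$ and $s=3L-3$. The ring $(\mathcal O\otimes A)/(\xi_h\ell_l-\xi_l\ell_h: l\le L)$, graded by the degree in $A$, satisfies the hypotheses of Lemma~\ref{lem:one} with $\ell=\ell_h$. So there are $r_l\in\mathcal O\otimes A_s$ with
\[
p\ell_h^s=\sum_lr_l(\xi_h\ell_l-\xi_l\ell_h)=\partial\Big(\sum_lr_l(\xi_le_h-\xi_he_l)\Big).
\]
Also $p(\xi_h^s-\ell_h^s)=\partial\big(pe_h\sum_{j<s}\xi_h^j\ell_h^{s-1-j}\big)$. Adding these and dividing by $\xi_h^s$, we obtain
\begin{equation}\label{eq:local}
p=\partial\eta_h\qquad\text{for some }\eta_h\in\K^{(3L)}[\xi_h^{-1}].
\end{equation}

\emph{Global step.} Let $\mathcal C^{(j)}$ be the total complex of the \v{C}ech double complex
\[
\bigoplus_{\varnothing\ne H\subset[L]}\K^{(j)}[\xi_h^{-1}:h\in H].
\]
The complex $\K^{(j)}$ maps diagonally into the terms with $|H|=1$. We claim that $p^r$ is homologous in $\mathcal C^{(3Lr)}$ to a cycle supported on the terms with $|H|>r$. This is clear for $r=0$. Given such a cycle $c$, its components $c_H$ with $|H|=r+1$ are $\partial$-cycles. By~\eqref{eq:local}, $pc_H=\partial(\eta_hc_H)$ for any $h\in H$. Subtracting from $pc$ the total boundary of the elements $\pm\eta_hc_H$ removes these components, and proves the claim for $r+1$.

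Taking $r=L$, we see that $p^L$ is a boundary in $\mathcal C^{(J)}$, where $J=3L^2$. So is $\xi^\alpha p^L$, for every monomial $\xi^\alpha$ of degree $J$.

The augmented \v{C}ech complex of $\FF[\xi]$ is exact in all nonnegative degrees, and $\K^{(J)}$ is free on generators of degree at most $J$. Hence $\K^{(J)}\to\mathcal C^{(J)}$ induces an isomorphism on homology in degrees at least $J$. It follows that $\xi^\alpha p^L$ is a boundary in $\K$, that is, it lies in the ideal generated by the $\xi_h-\ell_h$. Substituting $\xi=\ell$ gives $\ell^\alpha p^L=0$.

Finally, $A_{J+L}=\sum_{|\alpha|=J}\ell^\alpha A_L$. Therefore $p^{J+2L}=0$, and $J+2L\le n$.
\end{proof}

\subsection{Repeating a block of variables}

A \emph{module} $M$ on a set of sites $\Omega$ consists of finite-dimensional spaces $M_S$, for $S\subset\Omega$, and linear maps $U_i\otimes M_S\to M_{S\cup i}$, for $i\in\Omega\setminus S$, such that the actions of different sites commute. For a function $h\ge0$ on the subsets of $\Omega$, put
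\[
[h]_\Omega=\sum_{S\subset\Omega}\binom{|\Omega|}{|S|}^{-1}h(S).
\]
This is the expected sum of $h$ along a uniformly random maximal chain of subsets. If $i\in\Omega$ is uniform and $S\subset\Omega\setminus i$ is uniform of a given size, then $S$ and $S\cup i$ are uniform among the subsets of $\Omega$ of their sizes. Hence
\begin{equation}\label{eq:avg}
\EE_i\,[h(S)]_{\Omega\setminus i}\le[h]_\Omega,\qquad \EE_i\,[h(S\cup i)]_{\Omega\setminus i}\le[h]_\Omega .
\end{equation}

A tensor $F$ on $\Omega$ defines a module $M_S=U_S/\{p:pF=0\}$, with $\dim M_S=\rk_SF$. Put $\|F\|=[\rk_SF]_\Omega$. If $F\ne0$, then $\|F\|\ge|\Omega|+1$. For any site $i$ and any $t_i\in U_i$ we have
\begin{equation}\label{eq:mono}
\|t_iF\|\le\|F\| .
\end{equation}
Indeed, $\rk_S(t_iF)\le\min(\rk_SF,\rk_{S\cup i}F)$, and deleting $i$ from a random maximal chain in $\Omega$ gives a random maximal chain in $\Omega\setminus i$.

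The \emph{defect} of a linear map is $\dfc\alpha=\dim\ker\alpha+\dim\coker\alpha$. We will use the elementary inequalities
\begin{equation}\label{eq:def}
\begin{gathered}
\dim\ker\beta\le\dim\ker\beta\alpha+\dim\coker\alpha,\\
\dfc\beta\alpha\le\dfc\beta+\dfc\alpha,\qquad \dfc\beta\le\dfc\beta\alpha+\dfc\alpha .
\end{gathered}
\end{equation}

The next construction allows a single site to act repeatedly. It relies on $\dim U_i=2$.

\begin{lemma}\label{lem:extend}
Any pair of linear maps $t,a:X^0\to X^1$ extends to a graded $\FF[t,a]$-module $\bigoplus_{j\ge0}X^j$, by a construction that is a linear functor of the pair. The kernel and cokernel of $t:X^j\to X^{j+1}$ have dimensions at most those of $t:X^0\to X^1$.
\end{lemma}

\begin{proof}
For $j\ge1$ put
\[
X^{j+1}=(X^j\oplus X^j)/\{(av,-tv):v\in X^{j-1}\},\qquad tw=(w,0),\quad aw=(0,w).
\]
Then $ta=at$, and a morphism of pairs extends uniquely to the modules. The new map $t$ has cokernel $X^j/tX^{j-1}$ and kernel $a(\ker t|_{X^{j-1}})$.
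\end{proof}

\begin{lemma}\label{lem:key}
Let $F$ be a contraction of $f$ on a set $\Omega$ with $|\Omega|\ge9n^3b$, where $b\ge1$. Let $t_i\in U_i$ be nonzero for $i\in\Omega$. There are disjoint sets $B,D\subset\Omega$, with $|B|=b$ and $|B|+|D|\le9n^3b$, such that
\[
\|p\,t_DF\|\le\Big(1-\frac1{2n}\Big)\|F\|\qquad\text{for all }p\in N_B .
\]
\end{lemma}

\begin{proof}
Assume $F\ne0$, and let $M$ be its module. We move sites into $B$ or $D$ one at a time, and write $\Omega'$ for the set of remaining sites. We maintain modules $G_0,\dots,G_n$ on $\Omega'$, together with a graded action of $R_B$ on $\bigoplus_jG_j$ that commutes with the sites of $\Omega'$. They will satisfy
\begin{equation}\label{eq:inv}
(G_0)_S=t_DM_S\subset M_{S\cup D},\qquad (G_1)_S=t_DM_{S\cup B}\subset M_{S\cup B\cup D},
\end{equation}
with $U_B$ acting from $G_0$ to $G_1$ as it does in $M$. Initially $B=D=\varnothing$, every $G_j$ is $M$, and the generator $t_\varnothing$ of $R_\varnothing$ acts as the identity $G_j\to G_{j+1}$.

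\emph{Two operations.} For $i\in\Omega'$, let $G_j^0$ and $G_j^1$ be the modules on $\Omega'\setminus i$ given by $S\mapsto(G_j)_S$ and $S\mapsto(G_j)_{S\cup i}$.
\begin{itemize}
\item To \emph{discard} $i$, add it to $D$ and replace each $G_j$ by the image $t_iG_j^0\subset G_j^1$.
\item To \emph{repeat} $i$, add it to $B$. Complete $t_i$ to a basis $t_i,a_i$, and apply Lemma~\ref{lem:extend} to $t_i,a_i:G_j^0\to G_j^1$ to obtain $G_j^0,G_j^1,G_j^2,\dots$. Replace $G_j$ by $G_j^j$.
\end{itemize}
In the second case, functoriality extends the commuting actions of $R_B$ and of the other sites. The space $(R_{B\cup i})_s=(R_B)_s\otimes\mathrm{Sym}^sU_i$ then maps $G_j^j$ to $G_{j+s}^{j+s}$, which defines the required action. Both operations preserve~\eqref{eq:inv}.

\emph{Choosing the operations.} At each step, the site $i$ is uniform in $\Omega'$. Define
\[
\varepsilon(S)=\sum_{j<n}\dfc\big(t_B:(G_j)_S\to(G_{j+1})_S\big)
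\]
and the following expectations, taken over all the random choices:
\[
\Sigma=\EE\sum_j[\dim G_j]_{\Omega'},\qquad
\mathcal E=\EE\,[\varepsilon]_{\Omega'},\qquad
\delta=\Sigma-\EE\sum_j[\dim t_iG_j^0]_{\Omega'\setminus i}.
\]
Put $\tau=\|F\|/(8n^2b)$. We discard $i$ if $\delta>\tau$, and repeat it otherwise. Since $\delta$ is not random, the sequence of operations is deterministic. We stop after $b$ repetitions. Initially $\Sigma=(n+1)\|F\|$ and $\mathcal E=0$.

Discarding lowers $\Sigma$ by $\delta>\tau$. The new kernel of $t_B$ at $S$ is contained in the old kernel at $S\cup i$, and the new cokernel is a quotient of the old cokernel at $S$. By~\eqref{eq:avg}, $\mathcal E$ does not increase.

Now consider a repetition. By~\eqref{eq:avg}, the maps $t_i:G_j^0\to G_j^1$ satisfy
\[
\EE\sum_j[\dim\ker t_i]_{\Omega'\setminus i}\le\delta\le\tau,\qquad
\EE\sum_j[\dim\coker t_i]_{\Omega'\setminus i}\le\delta\le\tau .
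\]
Lemma~\ref{lem:extend} gives $\dim G_j^j\le\dim G_j^0+j\dim\coker t_i$, so $\Sigma$ rises by at most $n\tau$. Let $\epsilon_j$ be the defect of $t_i:G_j^0\to G_j^1$. On $G_j^0$ we have $t_{B\cup i}\,t_i^j=t_i^{j+1}\,t_B$. By~\eqref{eq:def} and Lemma~\ref{lem:extend}, at every $S$,
\[
\dfc\big(t_{B\cup i}|_{G_j^j}\big)\le\dfc\big(t_B|_{G_j^0}\big)+(j+1)\epsilon_{j+1}+j\epsilon_j .
\]
Summing over $j<n$ and using~\eqref{eq:avg}, we find that $\mathcal E$ rises by at most $4n\tau$.

Since $\Sigma\ge0$, the number of steps never exceeds
\[
b+\frac{(n+1)\|F\|+bn\tau}{\tau}=(8n^3+8n^2+n+1)\,b\le9n^3b ,
\]
where we used $n\ge16$. So the process does not run out of sites. At the end,
\begin{equation}\label{eq:end}
\mathcal E\le4nb\tau=\frac{\|F\|}{2n},\qquad \EE\,[\dim G_0]_{\Omega'}\le\|F\| .
\end{equation}
The second bound holds because, by~\eqref{eq:avg}, neither operation increases its left side.

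\emph{The rank of $p$.} Fix an outcome of the process, a set $S\subset\Omega'$ and $p\in N_B$. Write $G_j$ for $(G_j)_S$ and $\varepsilon$ for $\varepsilon(S)$. By~\eqref{eq:inv}, $\dim G_0\le d$, and $\rk_S(p\,t_DF)$ is the rank of $p:G_0\to G_1$. We claim that
\begin{equation}\label{eq:point}
\rk_S(p\,t_DF)\le\Big(1-\frac1n\Big)\dim G_0+\varepsilon .
\end{equation}
This is trivial if $\varepsilon\ge d$. Otherwise $\dim G_L\le\dim G_0+\varepsilon<2^L$. For nonzero $g\in G_0$, let $A$ be the quotient of $R_B$ by the ideal generated by the homogeneous elements of degree at most $L$ that annihilate $g$. Then $A$ is $L$-presented and $\dim A_L\le\dim G_L$. Since $F$ is a contraction of $f$, the space $K_B$ annihilates $g$. By the definition of $N_B$, we therefore have $pA_j=0$ for some $j$. Lemma~\ref{lem:nil} gives $p^ng=0$.

Thus $p^n:G_0\to G_n$ is zero. Writing $\kappa_j=\dim\ker p|_{G_j}$, we get $\dim G_0\le\sum_{j<n}\kappa_j$. On $G_0$ we have $p\,t_B^j=t_B^j\,p$, so~\eqref{eq:def} gives
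\[
\kappa_j\le\kappa_0+\dim\ker t_B^j|_{G_1}+\dim\coker t_B^j|_{G_0}\le\kappa_0+\varepsilon .
\]
Hence $\kappa_0\ge\frac1n\dim G_0-\varepsilon$, which is~\eqref{eq:point}.

The right side of~\eqref{eq:point} does not depend on $p$. Applying $[\,\cdot\,]_{\Omega'}$ and~\eqref{eq:end}, we obtain $\EE\max_{p\in N_B}\|p\,t_DF\|\le(1-\frac1{2n})\|F\|$. Some outcome satisfies this bound.
\end{proof}

\subsection{Reducing the number of variables}

Let $W(k)$ be the largest commutative width of a tensor on at most $k$ sites with all ranks at most $d$. Put $m=72n^4L=O(L^9)$.

\begin{lemma}\label{lem:half}
If $k\ge m$, then $\cw(f)\le\big(4d(k+1)(k^2+1)^{\log_2d}\big)^{2m}\,W(\lfloor k/2\rfloor)$.
\end{lemma}

\begin{proof}
Let $b=\lfloor k/m\rfloor$. We build a binary tree. Each node partitions $[k]$ into \emph{good} blocks, \emph{bad} blocks, \emph{discarded} sites and a remainder $\Omega$. All blocks have size $b$, and at the root $\Omega=[k]$.

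At a node, consider the tensors $F$ on $\Omega$ obtained by contracting $f$ with an element of $N_B$ on each bad block $B$, and with a vector $t_i$ on each other site outside $\Omega$. The \emph{potential} $\Phi$ of the node is the largest value of $\|F\|$. The node is a leaf if $\Phi=0$ or $|\Omega|\le k/4$.

At any other node $|\Omega|\ge9n^3b$. The choices that define $F$, together with vectors $t_i$ for $i\in\Omega$, range over a vector space. For each pair $(B,D)$ of the sizes allowed in Lemma~\ref{lem:key}, consider the condition
\[
\|p\,t_DF\|\le\Big(1-\frac1{2n}\Big)\Phi\qquad\text{for all }p\in N_B .
\]
It defines a Zariski closed subset of this vector space, because rank is lower semicontinuous. By Lemma~\ref{lem:key}, these finitely many closed sets cover the dense set on which all $t_i\ne0$. Since $\FF$ is infinite, one of them is the whole space. Fix such a pair $(B,D)$ and create two children.
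\begin{itemize}
\item In the first, $B$ becomes good and $D$ stays in the remainder. The potential does not increase, by~\eqref{eq:mono}.
\item In the second, $B$ becomes bad and $D$ is discarded. The potential is at most $(1-\frac1{2n})\Phi$.
\end{itemize}

The depth of the tree is at most $k/b\le2m$. The root has $\Phi\le(k+1)d$, and every internal node has $\Phi\ge|\Omega|+1>(k+1)/4$. So an internal node has at most $2n\ln(4d)$ bad blocks, and a leaf has at most $2n\ln(4d)+1\le2nL$. The bad and discarded sites of a leaf thus number at most $2nL\cdot9n^3b\le k/4$. At a leaf with $\Phi\ne0$, the good blocks therefore cover at least $k/2$ sites.

For each block $B$ choose a projection $\pi_B:U_B\to U_B$ with kernel $N_B$. Attach to each node the tensor
\[
f\circ\Big(\bigotimes_{B\text{ good}}\pi_B\ \otimes\bigotimes_{B\text{ bad}}(1-\pi_B)\ \otimes\ \mathrm{id}\Big).
\]
At the root this is $f$, and at an internal node it is the sum of the tensors of the two children. It vanishes when $\Phi=0$, since $1-\pi_B$ has image $N_B$ and product vectors span. Sum over the leaves with $\Phi\neq0$ and expand the factors $1-\pi_B$. This writes $f$ as a sum of at most $4^{2m}$ terms
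\[
\pm f\circ(\pi_{B_1}\otimes\dots\otimes\pi_{B_s}\otimes\mathrm{id}_E),\qquad s\le2m,\quad|E|\le k/2 .
\]
Each $\pi_B$ has rank at most $d$, because $N_B\supset K_B$. So each term is a sum of at most $d^{2m}$ products $g_1\otimes\dots\otimes g_s\otimes f'$, where $g_j$ is a tensor on $B_j$ that vanishes on $N_{B_j}$, and $f'$ is a contraction of $f$ on $E$. Now apply Lemma~\ref{lem:block} to each $g_j$.
\end{proof}

For $k<m$ we have $W(k)\le2^m$. Iterating Lemma~\ref{lem:half} at most $\log_2k$ times gives
\begin{equation}\label{eq:W}
\log W(k)=O\big(L^{10}\log^2(2k)\big).
\end{equation}
We remove the dependence on $k$ by a standard flat extension argument (compare~\cite{curto,draisma}).

\begin{lemma}\label{lem:flat}
For every $k$, we have $\cw(f)\le d^3\,W(2d)$.
\end{lemma}

\begin{proof}
Assume $f\ne0$. Let $\rho\le d$ be its largest rank, and number the sites so that it is attained at $S_0=[s]$. For $I\subset S_0$, let $\rho(I)$ be the dimension of the image of $U_I\otimes t_{S_0\setminus I}$ in $U_{S_0}/K_{S_0}$, for generic $t$. Let $E_0$ be the set of $j\le s$ with $\rho([j])>\rho([j-1])$. Then $|E_0|\le\rho$.

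We show by induction that $\rho(E_0\cap[j])=\rho([j])$. The step is immediate if $j\notin E_0$. If $j\in E_0$, the inductive hypothesis says that the images for $E_0\cap[j-1]$ and $[j-1]$ coincide for generic $t$. Summing these images over two generic values of $t_j$ gives the claim for $j$. In particular $\rho(E_0)=\rho$.

Choose $E_1\subset[k]\setminus S_0$ in the same way, and put $\Omega=[k]\setminus(E_0\cup E_1)$. For generic $t$, the tensor $t_\Omega f$ has rank $\rho$ between $E_0$ and $E_1$.

Consider the module $M_S=U_{E_0\cup S}/K_{E_0\cup S}$ on $\Omega$. Its spaces have dimension at most $\rho$, while $t_\Omega:M_\varnothing\to M_\Omega$ has rank $\rho$. Hence every map $t_i:M_S\to M_{S\cup i}$ is an isomorphism. Identify $M_S$ with $M_\varnothing$ through $t_S$. Then $u\in U_i$ acts by the operator $\phi_i(u)=t_i^{-1}u$ on $M_\varnothing$, independently of $S$.

Operators from different sites commute. Operators from one site also commute, since $\dim U_i=2$ and $\phi_i(t_i)=1$. Together they generate a commutative algebra of dimension at most $d^2$, and every contraction of $f$ on $\Omega$ is a linear function of $\prod_{i\in\Omega}\phi_i(u_i)$. Finally, $f$ is a sum of at most $d$ products of a contraction on $\Omega$ with a contraction on $E_0\cup E_1$, and the latter set has at most $2d$ sites.
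\end{proof}

Lemma~\ref{lem:flat} and~\eqref{eq:W} give $\log\cw(f)=O(L^{12})$. This proves Theorem~\ref{thm:tensor}. \qed

\end{document}
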